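# Perturbative control variates with exponentially small variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roussel and Stoltz showed that a control variate computed for a simplified diffusion reduces the asymptotic variance of time averages to order $\eta^2$, where $\eta$ is the size of the neglected terms. We show, under weaker assumptions, that solving the simplified Poisson equation $K$ times gives order $\eta^{2K}$, with an explicit prefactor. For weakly nonlinear diffusions with possibly degenerate noise, we bound the variance by $(C\eta^2K)^K$, which is exponentially small in $\eta^{-2}$ for a suitable $K$. We verify all the hypotheses for Fermi–Pasta–Ulam chains between two heat baths, where the order $\eta^2$ had been observed only numerically. For the heat flux in these chains we prove lower bounds of the same form, outside small sets of values of $\eta$.

## 1 Introduction

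Properties of driven molecular systems are averages $\pi(R)$ of an observable $R$ under the invariant probability measure $\pi$ of a diffusion

$$dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t. \tag{1}$$

They are estimated by time averages, whose statistical error is governed by the asymptotic variance. Out of equilibrium, $\pi$ is unknown, which rules out most variance reduction methods. The generator $\mathcal L$ is known, however, and $R+\mathcal L\Phi$ has the same average as $R$ for any reasonable $\Phi$. The zero-variance principle [1, 14] takes for $\Phi$ the solution of $-\mathcal L\Phi=R-\pi(R)$, which is usually out of reach.

Following a suggestion in [11], Roussel and Stoltz [19] solve this equation for a simpler generator $\mathcal L_0$. Their main theorem [19, Section 2.3] states that, for $\mathcal L=\mathcal L_0+\eta\mathcal L_1$, the resulting variance is $s_1\eta^2+O(\eta^3)$ with an explicit $s_1$. It requires bounds on $\mathcal L^{-1}$ that are uniform in $\eta$. Later works design control variates for other estimators of transport coefficients [15, 16, 17]. The recent review [3, Section 4.3.1] still refers to [19] for quantitative statements on this method, and we know of no improvement of the order $\eta^2$.

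One application in [19] is the Fermi–Pasta–Ulam (FPU) chain, for which the hypotheses of the theorem could not be verified. The chain is exponentially ergodic for a fixed potential [4, 5, 18], but these results give no uniformity as the anharmonicity vanishes. The quantitative results near the harmonic chain [12, 13] require a perturbation with bounded Hessian, which excludes FPU potentials. First-order corrections to the steady state of a related chain are computed in [10].

We go beyond the theorem of [19] in three ways.

- The order $\eta^2$ becomes $\eta^{2K}$ for any $K$, and the uniform bound on $\mathcal L^{-1}$ is replaced by an a priori bound that may blow up polynomially (Theorem 1).
- For weakly nonlinear diffusions, letting $K$ grow like $\eta^{-2}$ gives a variance at most $e^{-c/\eta^2}$ (Theorem 2). This holds for the FPU chain with no hypothesis left to check (Corollary 1).
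- For the heat flux in this chain, the dependence on $K$ and the exponent $\eta^{-2}$ are optimal, in the sense of Theorem 3.

The series that we use as a control variate appears in [19, Appendix A] as a tool of proof. Truncating a divergent series near its smallest term is a classical idea, used for instance in backward error analysis [2].

Section 2 contains the construction and the upper bounds, and Section 3 treats the chain. The proofs are in the appendices. The constants $c,C>0$ may change from line to line. They do not depend on $\eta$, nor on $K$ except in Theorem 1. They may depend on the dimension, and we claim no uniformity in the length of the chain.

## 2 General strategy

We fix the framework in Section 2.1 and construct control variates of any fixed order in Section 2.2. In Section 2.3 the order is allowed to depend on $\eta$.

### 2.1 Asymptotic variance

Let $I$ be a bounded interval containing $0$. For $\eta\in I$, let

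$$\mathcal L_\eta=\mathcal L_0+\eta\mathcal L_1+\dots+\eta^J\mathcal L_J$$

be the generator of a diffusion (1) with smooth coefficients, and let $\pi_\eta$ be an invariant probability measure. For the stationary process and $f\in L^2(\pi_\eta)$, set

$$\sigma_\eta^2(f)=\limsup_{T\to\infty}\frac1T\operatorname{Var}\left[\int_0^Tf(X_t)\,dt\right].$$

Then $\sigma_\eta$ satisfies the triangle inequality and vanishes on constants. We write $\Gamma_\eta f=\frac12\mathcal L_\eta(f^2)-f\mathcal L_\eta f$ and $\Pi_0f=f-\pi_0(f)$.

**Assumption 1.** There is an algebra $\mathcal S$ of smooth functions which contains the constants, is stable under each $\mathcal L_j$, and is contained in $L^2(\pi_\eta)$ for all $\eta\in I$. For $f\in\mathcal S$, the equation $-\mathcal L_0\psi=\Pi_0f$ has a solution in $\mathcal S$.

For $f\in\mathcal S$, the local martingale $f(X_t)-f(X_0)-\int_0^t\mathcal L_\eta f$ has the integrable bracket $2\int_0^t\Gamma_\eta f$. It is therefore a square integrable martingale, so that

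$$\pi_\eta(\mathcal L_\eta f)=0,\qquad \sigma_\eta^2(\mathcal L_\eta f)=2\pi_\eta(\Gamma_\eta f). \tag{2}$$

**Assumption 2.** There is $q\ge0$ such that, for every $f\in\mathcal S$ and $\eta\in I\setminus\{0\}$,

$$|\pi_\eta(f)|+\sigma_\eta(f)\le C_f|\eta|^{-q}.$$

Assumptions 1 to 5 of [19] imply ours with $J=1$ and $q=0$, for the core space $\mathcal S$ of that paper.

### 2.2 Control variates of arbitrary order

Fix $R\in\mathcal S$. With $\mathcal L_j=0$ for $j>J$, define $g_k,\Phi_k\in\mathcal S$ recursively by

$$g_0=R,\qquad -\mathcal L_0\Phi_k=\Pi_0g_k,\qquad g_k=\sum_{j=1}^k\mathcal L_j\Phi_{k-j}\quad(k\ge1). \tag{3}$$

Only $\mathcal L_0$ is inverted, and the $\Phi_k$ do not depend on $\eta$. The modified observable of order $K\ge1$ is

$$\phi_{K,\eta}=R+\mathcal L_\eta\sum_{k<K}\eta^k\Phi_k. \tag{4}$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $R\in\mathcal S$ and $K\ge1$, we have $\pi_\eta(\phi_{K,\eta})=\pi_\eta(R)$ and, uniformly in $\eta\in I$,*

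$$\sigma_\eta^2(\phi_{K,\eta})=s_K\,\eta^{2K}+O(|\eta|^{2K+1}),\qquad s_K=2\pi_0(\Phi_K\,\Pi_0g_K). \tag{5}$$

When $J=1$, we have $g_K=A^KR$ with $A=-\mathcal L_1\mathcal L_0^{-1}\Pi_0$, and

$$s_K=2\langle A^KR,-\mathcal L_0^{-1}\Pi_0A^KR\rangle_{L^2(\pi_0)}.$$

The case $K=J=1$ is thus the main theorem of [19].

The scaling comes from the following identity, obtained from (3) by collecting powers of $\eta$:

$$\phi_{K,\eta}=\sum_{k<K}\eta^k\pi_0(g_k)+\sum_{k<K}\eta^k\Big(\mathcal L_\eta-\sum_{j<K-k}\eta^j\mathcal L_j\Big)\Phi_k. \tag{6}$$

The first sum is constant and the second is of order $\eta^K$. The loss $|\eta|^{-q}$ is removed by comparison with a control variate of higher order; see Appendix A.1.

**Remark 1.** Given the bound on the means in Assumption 2, the bound on $\sigma_\eta$ is also necessary. Indeed, (2) gives $\sigma_\eta(R)\le\sigma_\eta(\phi_{1,\eta})+(2\pi_\eta(\Gamma_\eta\Phi_0))^{1/2}$, so it follows from (5) with $K=1$.

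### 2.3 Optimal truncation

We now consider, on $\mathbb R^d$ and with a constant matrix $\Sigma$, the weakly nonlinear diffusion

$$dY_t=\eta^{-1}b(\eta Y_t)\,dt+\Sigma\,dW_t, \tag{7}$$

with semigroup $P_t^\eta$. Equivalently, $\eta Y_t$ is a diffusion with drift $b$ and small noise $\eta\Sigma$.

**Assumption 3.** The drift $b$ is smooth, grows at most polynomially, and is analytic near $0$, with $b(0)=0$. The eigenvalues of its Jacobian matrix $B$ at $0$ have negative real parts, and the ranges of $\Sigma,B\Sigma,\dots,B^{d-1}\Sigma$ span $\mathbb R^d$. Moreover, there are $\theta,\eta_0,C_0>0$ and functions $\mathcal K_\eta(y)\ge e^{\theta|y|^2}$ such that, for $0<\eta\le\eta_0$, the process does not explode and

$$P_1^\eta\mathcal K_\eta^2\le\tfrac12\mathcal K_\eta^2+C_0,\qquad \sup_{t\le1}P_t^\eta\mathcal K_\eta^2\le C_0\,\mathcal K_\eta^2. \tag{8}$$

For example, (8) holds with $\mathcal K_\eta=e^{\theta|y|^2}$ and $\theta$ small when $x\cdot b(x)\le-c|x|^2$.

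Write the Taylor series of $b$ as $\sum_{j\ge0}b_j$, with $b_j$ homogeneous of degree $j+1$. Set

$$\mathcal D=\tfrac12\Sigma\Sigma^\top:\nabla^2,\qquad \mathcal L_0=By\cdot\nabla+\mathcal D,\qquad \mathcal L_j=b_j\cdot\nabla\quad(j\ge1).$$

The reference dynamics is an Ornstein–Uhlenbeck process, with Gaussian invariant measure $\pi_0$. When $R$ is a polynomial of degree $n_R$, the recursion (3) is solved by linear algebra, with $\Phi_k$ a polynomial of degree at most $k+n_R$. We define $\phi_{K,\eta}$ by (4), where $\mathcal L_\eta$ is the generator of (7). The identity (6) remains valid.

**Theorem 2.** *Under Assumption 3, there is $\eta_*\in(0,1]$ such that (7) has a unique invariant probability measure $\pi_\eta$ for $0<\eta\le\eta_*$. For every polynomial $R$ there is $C$ such that, for all such $\eta$ and all $K\ge1$, we have $\pi_\eta(\phi_{K,\eta})=\pi_\eta(R)$ and*

$$\sigma_\eta^2(\phi_{K,\eta})+\Big|\pi_\eta(R)-\sum_{k<K}\eta^k\pi_0(g_k)\Big|^2\le(C\eta^2K)^K. \tag{9}$$

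*In particular, for small $\eta$, the choice $K_\eta=\lfloor(eC\eta^2)^{-1}\rfloor$ gives*

$$\sigma_\eta^2(\phi_{K_\eta,\eta})\le e^{-K_\eta}\le e^{-c/\eta^2}.$$

The proof is in Appendices A.2 and A.3. The factor $K^K$ is the squared size of a polynomial of degree about $K$ against a Gaussian weight. The polynomial in (4) has $O(K^d)$ coefficients, so in fixed dimension the exponential gain comes with a control variate of size polynomial in $1/\eta$.

## 3 Thermal transport in atom chains

### 3.1 Full dynamics

Consider $N\ge2$ particles of unit mass with free ends. The state $y=(r,p)\in\mathbb R^{2N-1}$ consists of the $N-1$ elongations and the $N$ momenta. The interaction potential is $v_\eta(r)=\eta^{-2}v(\eta r)$, where

$$v(r)=\frac{r^2}2+\alpha\frac{r^3}3+\beta\frac{r^4}4,\qquad \alpha^2<4\beta.$$

The inequality means that $0$ is the only real critical point of $v$. The simulations of [19] correspond to $\alpha=1$ and $\beta=1/3$. For $\gamma>0$ and arbitrary temperatures $T_1,T_N>0$, the dynamics is

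$$\begin{aligned}dr_n&=(p_{n+1}-p_n)\,dt,\\ dp_n&=\big(v_\eta'(r_n)-v_\eta'(r_{n-1})\big)dt+\mathbf 1_{n\in\{1,N\}}\big(-\gamma p_n\,dt+\sqrt{2\gamma T_n}\,dW^n_t\big),\end{aligned} \tag{10}$$

where terms involving $r_0$ or $r_N$ are omitted. This has the form (7) with a cubic drift $b$. The energy $H_\eta=\frac12|p|^2+\sum_nv_\eta(r_n)$ satisfies

$$c|y|^2\le H_\eta(y)\le C(|y|^2+\eta^2|y|^4).$$

**Proposition 1.** *The chain satisfies Assumption 3 with $\eta_0=1$ and $\mathcal K_\eta=e^{aH_\eta}$, for $a>0$ small. The same is true if the friction coefficients in the drift are replaced by any $\gamma_1,\gamma_N>0$.*

The obstacle noted in [19] is that the growth of $v_\eta$ changes from quartic to quadratic at $\eta=0$. In Appendix B.1 we adapt the high-energy scaling of [4, 5, 18] so that both regimes lie in one compact family.

### 3.2 Simplified dynamics and control variates

The reference generator $\mathcal L_0$ describes the harmonic chain with the same two temperatures, and $J=2$. Take for $\mathcal S$ the polynomials and $I=[0,\eta_*]$. Then Assumptions 1 and 2 hold with $q=0$, by Proposition 1 and Lemma 1 of Appendix A.2. This gives the following.

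**Corollary 1.** *For the chain (10) and any polynomial observable, the expansion (5) and the bound (9) hold for $0<\eta\le\eta_*$. The optimally truncated control variate has variance at most $e^{-c/\eta^2}$ for small $\eta$.*

From now on, $R$ is the boundary heat flux used in [19]:

$$R=Q+\frac\gamma2(T_1-T_N),\qquad Q=\frac\gamma2(p_N^2-p_1^2).$$

The function $\sum_{k<K}\eta^k\Phi_k$ is then a polynomial of degree at most $K+1$.

**Remark 2.** The harmonic chain of [19] is fitted to $v_\eta$ through the first two moments of its Gibbs measure. Its parameters differ from ours by $O(\eta)$, so the coefficients of the quadratic polynomial $\Phi_0$ change by $O(\eta)$. By (2) and Corollary 1, the variance for the fitted control variate is also $O(\eta^2)$, as observed there numerically.

### 3.3 Lower bounds on the variance

One might hope to beat (9) by fitting the coefficients of the polynomial, or to beat $e^{-c/\eta^2}$ by a better choice of $K$. The next result limits both possibilities. We denote the Lebesgue measure of a set by $|\cdot|$.

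**Theorem 3.** *Let $R$ be the heat flux, let $T_1\ne T_N$, and let $\eta_*$ be small enough.*

*(i) There is $M_0$ with the following property. For every $\delta>0$ there is $c>0$ such that, whenever $K\ge1$ and $\eta_1^2K\le c$,*

$$\inf_{\deg\Phi\le K+1}\sigma_\eta^2(R+\mathcal L_\eta\Phi)\ge(c\eta^2K)^{K+M_0} \tag{11}$$

*for all $\eta\in(0,\eta_1]$ outside a set of measure at most $\delta\eta_1$. The infimum runs over all polynomials.*

*(ii) There is a set $\mathcal N$, with $|\mathcal N\cap(0,\eta]|\le Ce^{-1/(2\eta^2)}$ for all $\eta>0$, such that*

$$\sigma_\eta^2(\phi_{K,\eta})\ge e^{K-C/\eta^2}\qquad\text{for all }K\ge1\text{ and }\eta\in(0,\eta_*]\setminus\mathcal N. \tag{12}$$

Hence, for small $\eta\notin\mathcal N$,

$$e^{-C/\eta^2}\le\inf_K\sigma_\eta^2(\phi_{K,\eta})\le e^{-c/\eta^2}.$$

We do not know whether the exceptional sets can be removed.

The obstruction comes from a complex critical point of $v$. The chain linearized there would carry a different heat flux from the chain linearized at $0$, and no polynomial can account for both. Additional complex solutions of stationarity equations are familiar from the complex Langevin method [7]. A further difficulty is that the variance controls derivatives only in $p_1$ and $p_N$. The proof occupies Appendices B.2 to B.4.

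## Appendix A. Proofs of Theorems 1 and 2

### A.1 Proof of Theorem 1

The equality of the means follows from (2). The second sum in (6) has the form $\sum_{n=K}^{K+J-1}\eta^nf_n$, with $f_n\in\mathcal S$ independent of $\eta$. By Assumption 2, its mean and its $\sigma_\eta$ are both $O(|\eta|^{K-q})$.

Fix an integer $l\ge q+1$. Averaging (6), with $R$ replaced by any $f\in\mathcal S$ and $K$ by $l$, gives

$$\pi_\eta(f)=\pi_0(f)+O(|\eta|).$$

Next write

$$\phi_{K,\eta}=\phi_{K+l,\eta}-\mathcal L_\eta U,\qquad U=\sum_{k=K}^{K+l-1}\eta^k\Phi_k.$$

We have $\sigma_\eta(\phi_{K+l,\eta})=O(|\eta|^{K+1})$. Moreover, $\eta^{-2K}\Gamma_\eta U$ is a polynomial in $\eta$ with coefficients in $\mathcal S$ and constant term $\Gamma_0\Phi_K$. Therefore, by (2),

$$\sigma_\eta^2(\mathcal L_\eta U)=\eta^{2K}\big(2\pi_0(\Gamma_0\Phi_K)+O(|\eta|)\big).$$

Finally, $\pi_0(\Gamma_0\Phi_K)=-\pi_0(\Phi_K\mathcal L_0\Phi_K)=s_K/2$. The triangle inequality gives (5). ∎

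### A.2 Uniform ergodicity

Let $\mathcal B_\rho$ be the closed ball of radius $\rho$ centered at $0$ in $\mathbb R^d$.

**Lemma 1.** *Under Assumption 3, for $0<\eta\le\eta_*$ with $\eta_*$ small, there is a unique invariant probability measure $\pi_\eta$. It satisfies $\pi_\eta(\mathcal K_\eta^2)\le2C_0$ and $\pi_\eta(E)\ge c|E|$ for Borel sets $E\subset\mathcal B_1$. Moreover,*

$$|P_t^\eta f-\pi_\eta(f)|\le Ce^{-ct}\,\mathcal K_\eta\,\|f/\mathcal K_\eta\|_\infty,\qquad \sigma_\eta(f)\le C\|f/\mathcal K_\eta\|_\infty. \tag{13}$$

*Proof.* We first show that, for any $\rho$, there is $c>0$ such that for small $\eta$,

$$P_1^\eta(y,E)\ge c|E|\qquad(y\in\mathcal B_\rho,\ E\subset\mathcal B_1). \tag{14}$$

We isolate a finite-dimensional part of the noise, a device also used in [12]. The Gaussian vector $\xi=\int_0^1e^{(1-s)B}\Sigma\,dW_s$ is nondegenerate, by the rank condition. Write $W_t=G(t)\xi+W_t^\perp$, where $G(t)\xi=\mathbb E[W_t\mid\xi]$, so that $W^\perp$ is independent of $\xi$.

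The noise is additive. Hence, for fixed $y$ and $W^\perp$, the state $Y_1$ is a deterministic function $F_\eta(\xi)$, and $F_0(\xi)=e^By+\xi$. Let $\rho'=\|e^B\|\rho+2$, and restrict to an event of probability at least $1/2$ on which $W^\perp$ is bounded by a fixed constant.

As $\eta\to0$, the drift of (7) tends to $By$ in $C^1_{\rm loc}$. By Gronwall's lemma, for small $\eta$, the maps $F_\eta$ are uniformly Lipschitz on $\mathcal B_{\rho'}$ and satisfy $|F_\eta-F_0|\le1$ there. For $z\in\mathcal B_1$, Brouwer's theorem applied to

$$\xi\mapsto z-e^By-(F_\eta-F_0)(\xi)$$

shows that $z\in F_\eta(\mathcal B_{\rho'})$. Thus $|F_\eta^{-1}(E)\cap\mathcal B_{\rho'}|\ge c|E|$. The density of $\xi$ is bounded below on $\mathcal B_{\rho'}$, so (14) follows.

We now use Harris' theorem in the form of [8]. Suppose that a Markov kernel satisfies $PV\le\varkappa V+C'$ with $\varkappa<1$. Suppose also that $P(y,\cdot)\ge\epsilon\nu$ on $\{V\le\Lambda\}$, for a probability measure $\nu$ and some $\Lambda>2C'/(1-\varkappa)$. Then $P$ has a unique invariant probability measure and converges to it geometrically in the supremum norm weighted by $1+V$. The constants depend only on $\varkappa,C',\epsilon,\Lambda$.

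By (8) and Jensen's inequality, $P_1^\eta\mathcal K_\eta\le2^{-1/2}\mathcal K_\eta+C_0^{1/2}$. Each sublevel set of $\mathcal K_\eta$ lies in a ball independent of $\eta$. So the theorem applies uniformly in $\eta$. By uniqueness, $\pi_\eta$ is invariant for every $P_t^\eta$, and the second part of (8) gives the first bound in (13) for all $t$.

Iterating (8) gives $\pi_\eta(\mathcal K_\eta^2)\le2C_0$. Hence $\pi_\eta(\mathcal B_\rho)\ge1/2$ for a fixed large $\rho$, and (14) gives the lower bound on $\pi_\eta$. The last bound follows from $\sigma_\eta^2(f)=2\int_0^\infty\pi_\eta(\bar f\,P_t^\eta\bar f)\,dt$, where $\bar f=f-\pi_\eta(f)$. ∎

### A.3 Proof of Theorem 2

All functions involved grow polynomially, so (2) holds for polynomials and the means agree. By (6) and Lemma 1, it suffices to bound the second sum in (6) by $(C\eta^2K)^{K/2}e^{\theta|y|^2}$.

Choose a Hermitian norm on $\mathbb C^d$ in which $e^{tB}$ has norm at most $e^{-\lambda t}$, with $\lambda>0$. For a homogeneous polynomial $f$ of degree $m\ge1$, let $\|f\|$ be its supremum on the complex unit ball. Cauchy's inequality on discs of radius $1/m$ bounds its derivatives in unit directions by $em\|f\|$. The operator $-By\cdot\nabla$ is invertible on such polynomials, with inverse $f\mapsto\int_0^\infty f\circ e^{tB}\,dt$ of norm at most $1/(\lambda m)$. By analyticity, $\|b_j\|\le C_1^{j+1}$ for some $C_1$.

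Normalize $\Phi_k(0)=0$, and denote by $\Phi_{k,m}$ and $R_m$ the homogeneous parts of degree $m$. For $m\ge1$, equation (3) reads

$$-By\cdot\nabla\Phi_{k,m}=\mathcal D\Phi_{k,m+2}+\sum_{j=1}^k\mathcal L_j\Phi_{k-j,m-j}+\mathbf 1_{k=0}R_m. \tag{15}$$

We solve it for increasing $k$ and decreasing $m$, with $\Phi_{k,m}=0$ unless $1\le m\le k+n_R$. The numbers $a_{k,m}=\|\Phi_{k,m}\|$ then satisfy, for some $C_2\ge1$,

$$a_{k,m}\le C_2\Big(m\,a_{k,m+2}+\sum_{j=1}^kC_1^j\,a_{k-j,m-j}+\mathbf 1_{k=0}\Big).$$

Let $\Lambda=3C_2(K+n_R)$, and choose $C_3\ge1$ with $C_2\sum_{j\ge1}(C_1/C_3)^j\le1/3$. Induction in the same order gives

$$a_{k,m}\le3C_2\,C_3^k\,\Lambda^{(k+n_R-m)/2}\qquad(k<K),$$

since each of the three terms contributes at most one third of this bound. Summing over $m$,

$$|\nabla\Phi_k(y)|\le C^K(\Lambda+|y|^2)^{(k+n_R-1)/2}\qquad(k<K).$$

Let $n_b$ be an exponent of polynomial growth for $b$. For all $x\in\mathbb R^d$ and $l\ge1$,

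$$\Big|b(x)-\sum_{j<l}b_j(x)\Big|\le C^l|x|^{l+1}(1+|x|)^{n_b}.$$

Near $0$, this is a bound on the tail of the Taylor series. Away from $0$, it follows by bounding each term separately.

Apply this with $x=\eta y$ and $l=K-k$. The second sum in (6) is then at most

$$C^K\eta^K(\Lambda+|y|^2)^{s},\qquad s=(K+n_R+n_b)/2.$$

Finally,

$$(\Lambda+|y|^2)^se^{-\theta|y|^2}\le e^{\theta\Lambda}(s/\theta)^s\le C^KK^{K/2},$$

which proves (9). ∎

## Appendix B. Technical results used in Section 3

### B.1 Proof of Proposition 1

In the ordering $(p_1,r_1,p_2,\dots,p_N)$, the matrix $B$ is tridiagonal with nonzero off-diagonal entries. So the first basis vector is cyclic, which gives the rank condition. The symmetric part of $B$ is $-\operatorname{diag}(\gamma_1,0,\dots,0,\gamma_N)$. An eigenvector whose eigenvalue has nonnegative real part would thus have a vanishing first component, and hence would vanish.

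For small $a$ and $\eta\le1$,

$$\mathcal L_\eta e^{4aH_\eta}=4a\sum_{i\in\{1,N\}}\big[\gamma T_i-(\gamma_i-4a\gamma T_i)p_i^2\big]e^{4aH_\eta}\le(C-cp_1^2)\,e^{4aH_\eta}.$$

So the process does not explode, and $\exp\big(4aH_\eta(Y_t)-Ct+c\int_0^tp_1^2\big)$ is a supermartingale. By the Cauchy–Schwarz inequality, for $t\le1$,

$$P_t^\eta\mathcal K_\eta^2(y)\le e^{C/2}\,\mathcal K_\eta^2(y)\,\Big(\mathbb E_y\,e^{-c\int_0^tp_1^2}\Big)^{1/2}.$$

To obtain (8), it remains to show that $\int_0^1p_1^2\to\infty$ in probability as $E=H_\eta(y)\to\infty$, uniformly in $y$ and $\eta\in(0,1]$.

Define $\ell>0$ by $\ell^2+\eta^2\ell^4=E$, and set

$$\tau=\ell/\sqrt E,\qquad \zeta=\eta\ell^2/\sqrt E,\qquad\text{so that}\quad\tau^2+\zeta^2=1.$$

The variables $\bar r(s)=r(\tau s)/\ell$ and $\bar p(s)=p(\tau s)/\sqrt E$ form a chain with initial energy $1$, frictions $\tau\gamma_i$, noise amplitudes $O(E^{-1/2})$, and potential

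$$\bar v(r)=\tau^2\frac{r^2}2+\alpha\tau\zeta\frac{r^3}3+\beta\zeta^2\frac{r^4}4.$$

Since $\alpha^2<4\beta$, we have $\bar v(r)\ge c\min(r^2,r^4)$, and $\bar v'$ vanishes only at $0$. This includes the endpoints $\tau=0$ and $\zeta=0$. In particular, the parameters $(\tau,\zeta)$ and the states of energy $1$ form a compact set.

Without noise, $\int_0^1\bar p_1^2>0$ on this set. Otherwise $\bar p_1\equiv0$, and the equations give in turn $\bar r_1\equiv0$, $\bar p_2\equiv0$, and so on, which contradicts the value of the energy. By compactness, $\int_0^1\bar p_1^2\ge2\delta_0$ for some $\delta_0>0$.

The noiseless trajectories stay in a fixed ball. By Gronwall's lemma, the noisy chain therefore satisfies $\int_0^1\bar p_1^2\ge\delta_0$ with probability tending uniformly to $1$. On this event,

$$\int_0^1p_1^2\ge\int_0^\tau p_1^2\ge\delta_0\tau E=\delta_0\ell\sqrt E.$$

The right-hand side tends uniformly to infinity, because $\ell^2+\ell^4\ge E$. ∎

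### B.2 From the variance to a local norm

Let $\mathcal X=b\cdot\nabla$, where $b$ is the drift of (10) for $\eta=1$. With $\partial_{r_0}=\partial_{r_N}=0$,

$$\begin{aligned}{}[\partial_{p_n},\mathcal X]&=\partial_{r_{n-1}}-\partial_{r_n}-\gamma\mathbf 1_{n\in\{1,N\}}\partial_{p_n},\\ [\partial_{r_n},[\partial_{r_n},[\partial_{r_n},\mathcal X]]]&=6\beta(\partial_{p_n}-\partial_{p_{n+1}}).\end{aligned} \tag{16}$$

Starting from $\partial_{p_1}$, these brackets produce all coordinate vector fields. By scaling, Hörmander's condition holds for every $\eta>0$.

By Hörmander's theorem [9] (see also [5, Section 3.1]), the transition kernels have smooth densities, and $\pi_\eta$ has a smooth density $\varrho_\eta$. By hypoellipticity, the function

$$u_\eta=\int_0^\infty\big(P_t^\eta R-\pi_\eta(R)\big)\,dt$$

is a smooth solution of $-\mathcal L_\eta u_\eta=R-\pi_\eta(R)$. It is bounded by $C\mathcal K_\eta$, by (13).

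**Lemma 2.** *For small $\eta$, we have $\varrho_\eta\ge c\,e^{-CH_\eta}$ on $\mathbb R^d$.*

*Proof.* We reverse time and conjugate by an exponential of the energy, as in [6]. Let $\kappa=1/\min(T_1,T_N)$ and $f(r,p)=\varrho_\eta(r,-p)\,e^{\kappa H_\eta(r,p)}$. The stationary Fokker–Planck equation becomes

$$\mathcal L'f=-\gamma\sum_{i\in\{1,N\}}(\kappa T_i-1)(\kappa p_i^2-1)f\le Cf.$$

Here $\mathcal L'$ generates the chain $Y'$ with the same noise and with frictions $\gamma_i=\gamma(2\kappa T_i-1)>0$. Thus $e^{-Ct}f(Y'_t)$ is a nonnegative supermartingale.

By Lemma 1, $f\ge c$ on $\mathcal B_1$. Hence $f(y)\ge ce^{-Ct}\,\mathbb P_y(Y'_t\in\mathcal B_1)$. Proposition 1 and Lemma 1 also apply to $Y'$. They show that this probability is at least a positive constant at a time $t=C'(1+H_\eta(y))$. ∎

We now rescale. Put $h=\eta^2$ and $\Phi^\eta(x)=h\,\Phi(x/\eta)$. Then $Q^\eta=Q$ and

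$$(\mathcal L_\eta\Phi)^\eta=\mathcal G\Phi^\eta,\qquad \mathcal G=\mathcal X+h\mathcal D.$$

**Lemma 3.** *Let $\Phi$ be a polynomial and $f=\partial_{p_1}(\Phi-u_\eta)^\eta$. For every $\rho\ge\eta$,*

$$\|f(\rho\,\cdot)\|_{L^2(\mathcal B_2)}\le Ce^{C(\rho^2+\rho^4)/\eta^2}\,\sigma_\eta(R+\mathcal L_\eta\Phi). \tag{17}$$

*Proof.* We have $R+\mathcal L_\eta\Phi-\pi_\eta(R)=\mathcal L_\eta(\Phi-u_\eta)$. The Dynkin martingale of $u_\eta$ is a true martingale by the Markov property, and it is square integrable because $\pi_\eta(\mathcal K_\eta^2)<\infty$. So (2) extends to $\Phi-u_\eta$, and

$$\sigma_\eta^2(R+\mathcal L_\eta\Phi)\ge2\gamma T_1\int|\partial_{p_1}(\Phi-u_\eta)|^2\varrho_\eta\,dy.$$

Restrict the integral to $|y|\le2\rho/\eta$, where $H_\eta\le C(\rho^2+\rho^4)/\eta^2$, and apply Lemma 2. The change of variables $y=\rho z/\eta$ produces the factor $\eta^2(\eta/\rho)^d\le1$. ∎

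### B.3 An algebraic obstruction

By (15), $\Phi_{k,m}=0$ unless $k-m$ is even. Therefore

$$\Psi_K=\Big(\sum_{k<K}\eta^k\Phi_k\Big)^\eta=\sum_{k<K}\sum_mh^{(k+2-m)/2}\,\Phi_{k,m}(x)$$

is a polynomial in $(x,h)$. Let $\Psi_\infty$ be the corresponding formal series, and let $w_K=\partial_{p_1}\Psi_K$ for $K\le\infty$. Give the monomial $x^\mu h^j$ the *weight* $|\mu|+2j$. Then $w_K$ is the part of $w_\infty$ of weight at most $K$.

Call $F$ a *solution* if $\mathcal GF+Q$ does not depend on $x$. Here $F$ is either a smooth function, for a given $h$, or a formal series in $(x,h)$. Both $u_\eta^\eta$ and $\Psi_\infty$ are solutions. Below, an *operator* is a differential operator in $x$ with coefficients in $\mathbb R[x,h]$.

**Lemma 4.** *There are operators $\mathsf P_i$ and polynomials $\mathsf q_i\in\mathbb R[x,h]$ such that $\partial_iF=\mathsf P_i\partial_{p_1}F+\mathsf q_i$ for every solution $F$ and every coordinate $i$.*

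*Proof.* Consider the operators $Z$ for which there are $\mathsf P$ and $\mathsf q$ with $ZF=\mathsf P\partial_{p_1}F+\mathsf q$ for all solutions $F$. They form a left ideal, which is therefore closed under commutators. It contains $\partial_{p_1}$ and all the $\partial_i\mathcal G$. If it contains $\partial_i$, it thus contains $\partial_i\mathcal G-\mathcal G\partial_i=[\partial_i,\mathcal X]$. By (16), it contains every $\partial_i$. ∎

For a function or a formal series $w$, define

$$\mathcal V_i=\mathsf P_iw+\mathsf q_i,\qquad \mathcal E=b\cdot\mathcal V+h\gamma\sum_{i\in\{1,N\}}T_i\,\partial_{p_i}\mathcal V_{p_i}+Q.$$

Let $\mathcal C(w)$ be the list of all the $\partial_i\mathcal V_j-\partial_j\mathcal V_i$ and all the $\partial_i\mathcal E$. Then $\mathcal C(w)=\mathsf Ew+\mathcal C(0)$ for a list of operators $\mathsf E$.

If $F$ is a solution and $w=\partial_{p_1}F$, then $\mathcal V=\nabla F$ and $\mathcal E=\mathcal GF+Q$, so $\mathcal C(w)=0$. The next lemma shows that polynomials stay a fixed distance away from satisfying this equation.

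**Lemma 5.** *Let $T_1\ne T_N$. There are a ball $\mathbb B\subset\mathbb C^d$ and $c>0$ such that, for every $w\in\mathbb R[x,h]$,*

$$\sup_{\mathbb B}\big(|\mathcal C^0|+|\mathcal C^1|\big)\ge c,$$

*where $\mathcal C^j$ is the coefficient of $h^j$ in $\mathcal C(w)$.*

*Proof.* Let $r^*$ be a root of $1+\alpha r+\beta r^2$, which is not real. Then $v'(r^*)=0$, and $v''(r^*)=-2-\alpha r^*$ is either $-2$ or not real. Let $x^*$ be the point with all $r_n=r^*$ and $p=0$, so that $b(x^*)=0$. Take for $\mathbb B$ a ball containing $0$ and $x^*$ in its interior.

With superscripts denoting coefficients of powers of $h$,

$$\mathcal E^0=b\cdot\mathcal V^0+Q,\qquad \mathcal E^1=b\cdot\mathcal V^1+\gamma\sum_{i\in\{1,N\}}T_i\,\partial_{p_i}\mathcal V^0_{p_i}.$$

Consider the following quantities, for $z\in\{0,x^*\}$:

$$(\partial_i\mathcal V_j^0-\partial_j\mathcal V_i^0)(z),\qquad\nabla\mathcal E^0(z),\qquad\nabla^2\mathcal E^0(z),\qquad\mathcal E^1(x^*)-\mathcal E^1(0).$$

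By the Cauchy and mean value inequalities, they are bounded by $C\sup_{\mathbb B}(|\mathcal C^0|+|\mathcal C^1|)$. Since $b(z)=0$, they are fixed affine functions of the values of $\mathcal V^0$ and its first derivatives at the two points. An affine map in finite dimension has closed range. So it suffices to prove that these affine functions have no common zero.

Suppose that they all vanish. At $z$, write the spring constant as $\omega^2$; it equals $1$ at $0$ and $v''(r^*)\notin\{0,1\}$ at $x^*$. The Jacobian $B_z$ of $b$ at $z$ is invertible. Indeed, a vector in its kernel has equal momenta, which vanish by summing the momentum equations, and its elongations then vanish because $\omega\neq0$.

Since $\nabla Q(z)=0$, the equation $\nabla\mathcal E^0(z)=0$ gives $\mathcal V^0(z)=0$. The Jacobian $\mathbf H$ of $\mathcal V^0$ at $z$ is symmetric, and $\nabla^2\mathcal E^0(z)=0$ becomes

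$$B_z^\top\mathbf H+\mathbf HB_z=-\nabla^2Q.$$

We pass to the coordinates $(p_1,\omega r_1,p_2,\dots,p_N)$, transforming $\mathbf H$ as a quadratic form, and use the matrices of [19, Appendix B.4]. Let $\mathbf J$ have ones on the superdiagonal and zeros elsewhere, and set

$$\mathbf M=\mathbf J-\mathbf J^\top,\qquad\mathbf N=\mathbf J+\mathbf J^\top,\qquad\mathbf S=e_1e_1^\top+e_de_d^\top,\qquad\mathbf R=e_1e_1^\top-e_de_d^\top.$$

With $\nu=\omega/\gamma$ and $\mathbf A=\nu\mathbf M-\mathbf S$, the equation is $\mathbf A^\top\mathbf H+\mathbf H\mathbf A=\mathbf R$.

We have $\mathbf{MN}-\mathbf{NM}=2\mathbf R$, $\mathbf{MR}=-\mathbf{NS}$ and $\mathbf{RM}=\mathbf{SN}$. Hence, for $\mathbf Y=\mathbf R-\nu\mathbf N$ and any complex $\nu$,

$$\mathbf A+\mathbf A^\top=-2\mathbf S,\qquad \mathbf{AY}+\mathbf Y\mathbf A^\top=-2(1+\nu^2)\mathbf R.$$

Taking the trace of the equation for $\mathbf H$ against the identity and against $\mathbf Y$ gives

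$$\mathbf H_{11}+\mathbf H_{dd}=0,\qquad(1+\nu^2)(\mathbf H_{11}-\mathbf H_{dd})=-1.$$

If $1+\nu^2=0$, this is already a contradiction. Otherwise,

$$\mathcal E^1(z)=\gamma(T_1\mathbf H_{11}+T_N\mathbf H_{dd})=-\frac{\gamma^3(T_1-T_N)}{2(\gamma^2+\omega^2)}.$$

This takes different values at $0$ and $x^*$, which is again a contradiction. ∎

Fix $M\ge1$ such that $\mathsf E$ has order at most $M$ and changes weights by at most $M$, and such that $\mathcal C(0)$ has weight at most $M$.

**Lemma 6.** *For every $K\ge1$, the following hold.*

*(a) All monomials of $\mathcal C(w_K)$ have weights in $[K-M,K+M]$. One of them, $x^\mu h^j$ with $j\le1$, has a coefficient of modulus at least $c^K$.*

*(b) The series $w_\infty$ contains a monomial $x^\mu h^j$, with $j\le1$ and $K<|\mu|\le K+2M+2$, whose coefficient has modulus at least $c^K$.*

*Proof.* The upper bound on the weights follows from $\mathcal C(w_K)=\mathsf Ew_K+\mathcal C(0)$. The lower bound follows from $\mathcal C(w_K)=\mathsf E(w_K-w_\infty)$. There are at most $C^K$ monomials of these weights, each bounded by $C^K$ on $\mathbb B$. So Lemma 5 gives (a).

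By the second identity, the coefficient found in (a) is a linear combination of boundedly many coefficients of $w_\infty$, with factors $O(K^M)$. These belong to monomials with weights in $[K+1,K+2M]$ and with $j\le1$, since $\mathsf E$ never lowers the power of $h$. One of them therefore has modulus at least $c^K$, with a smaller $c$. Replacing $K$ by $K+2$ gives (b). ∎

### B.4 Proof of Theorem 3

Let $\|P\|_*$ be the largest modulus of the coefficients of a polynomial $P$. Fix a smooth function $\chi$ with $\mathbf 1_{\mathcal B_1}\le\chi\le\mathbf 1_{\mathcal B_2}$. If $\deg P\le n$ and $n\ge1$, then

$$\|P\|_*\le C^n\|P\|_{L^2(\mathcal B_1)},\qquad\|\chi P\|_{C^M}\le C^n\|P\|_*. \tag{18}$$

The first bound follows by expanding $P$ in Legendre polynomials on a cube inside $\mathcal B_1$. The second is immediate.

For a real polynomial $a$ in one variable, of degree at most $n$, Remez's inequality [20, Section 5.1] gives $\sup_{[0,1]}|a|\le(4/|E|)^n\sup_E|a|$ for measurable $E\subset[0,1]$. Since $\|a\|_*\le C^n\sup_{[0,1]}|a|$, it follows that, for $a\ne0$ and $t>0$,

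$$\big|\{s\in[0,1]:|a(s)|\le t^n\|a\|_*\}\big|\le C_4t, \tag{19}$$

with an absolute constant $C_4$. We also use that the square roots of a subset of $[0,\infty)$ of measure $m$ form a set of measure at most $\sqrt m$.

*Proof of (i).* Set $M_0=2M+4$ and $K'=2K+M_0$. Take $x^\mu$ from Lemma 6(b), and let $a(h)$ be its coefficient in $w_{K'}$. The polynomial $s\mapsto a(\eta_1^2s)$ has degree at most $K'$ and a coefficient of modulus at least $\eta_1^2c^K$. Apply (19) with $C_4t=\delta^2$. For all $\eta\in(0,\eta_1]$ outside a set of measure at most $\delta\eta_1$, we get

$$|a(h)|\ge t^{K'}c^K\eta^2.$$

Fix such an $\eta$, and put $\rho=\eta\sqrt K$, which we may assume to be at most $1$. Let $\Phi$ be any polynomial of degree at most $K+1$. Then $P=w_{K'}-\partial_{p_1}\Phi^\eta$ has degree at most $K'$ in $x$. Its coefficient of $x^\mu$ is still $a(h)$, because $|\mu|>K$. Using $\eta^2=\rho^2/K$, we obtain, for some $c_\delta>0$,

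$$\|P(\rho\,\cdot)\|_*\ge|a(h)|\,\rho^{|\mu|}\ge c_\delta^K\rho^{K+M_0}.$$

On the other hand, apply (18), and then (17) to both $\Phi$ and $\sum_{k<K'}\eta^k\Phi_k$. Since $(\rho^2+\rho^4)/\eta^2\le2K$,

$$\|P(\rho\,\cdot)\|_*\le C^K\big(\sigma_\eta(R+\mathcal L_\eta\Phi)+\sigma_\eta(\phi_{K',\eta})\big).$$

By Theorem 2, $\sigma_\eta(\phi_{K',\eta})\le C^K\rho^{2K+M_0}$. After decreasing $c_\delta$, these estimates give

$$\sigma_\eta(R+\mathcal L_\eta\Phi)\ge\rho^{K+M_0}\big(c_\delta^K-(C\rho)^K\big).$$

If $\rho\le c_\delta/(2C)$, the right-hand side is at least $\frac12c_\delta^K\rho^{K+M_0}$. Squaring proves (11).

*Proof of (ii).* Let $P$ be the component of $\mathcal C(w_K)$ that contains the monomial of Lemma 6(a), and let $a_K(h)$ be the coefficient of $x^\mu$ in $P$. Since $|\mu|\ge K-M-2$, the polynomial $a_K$ has degree at most $M+1$. Also $\|a_K\|_*\ge c^K$.

Because $\mathcal C(\partial_{p_1}u_\eta^\eta)=0$, the polynomial $P$ is a component of $\mathsf Ef$, where $f=w_K-\partial_{p_1}u_\eta^\eta$. Fix $\rho\ge1$, and write $P_\rho=P(\rho\,\cdot)$. We use (18) and integrate by parts to move $\mathsf E$ onto $\chi P_\rho$:

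$$\|P_\rho\|_*^2\le C^K\int\chi P_\rho^2\le C_\rho\,C^K\,\|P_\rho\|_*\,\|f(\rho\,\cdot)\|_{L^2(\mathcal B_2)}.$$

Here $C$ does not depend on $\rho$, and $C_\rho$ depends on neither $K$ nor $h\le1$. With (17), this gives

$$|a_K(h)|\,\rho^{K-M-2}\le C_\rho\,C^Ke^{C_\rho/\eta^2}\,\sigma_\eta(\phi_{K,\eta}). \tag{20}$$

For $K,n\ge1$, let $\mathcal N_{K,n}$ be the set of $h\in[\frac1{n+1},\frac1n]$ such that

$$|a_K(h)|\le c^Ke^{-(M+1)(K+n)}.$$

By (19), $|\mathcal N_{K,n}|\le C_4e^{-K-n}$. The union of these sets therefore meets $(0,h]$ in measure at most $Ce^{-1/h}$. Let $\mathcal N$ be the set of square roots of this union. It satisfies the stated bound.

For $\eta\notin\mathcal N$ and every $K\ge1$, inequality (20) now gives

$$\sigma_\eta(\phi_{K,\eta})\ge e^{-C'_\rho/\eta^2}\Big(\frac{c\,\rho}{Ce^{M+1}}\Big)^K.$$

Choose $\rho$ so that the expression in parentheses is at least $e$. This proves (12). ∎
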